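\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\E}{{\rm E}}
\newcommand{\kl}{{\rm kl}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{The Memory Needed for Multi-Pass Sure Screening with Arbitrary Interaction Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated screening finds variables that act only through interactions, but it keeps the whole $n\times p$ data matrix in memory. We determine how much memory this task needs when the observations are read in $q$ passes and $p$ exceeds a fixed power of $n$. The result covers every interaction structure on a fixed number of variables, with effects of any orders and of unequal strengths. Up to a factor of $q$ times a power of $\log p$, the answer is an explicit max--min formula in the ANOVA components of the model. For linear and logistic regression with effects of size $\rho$ and $\rho^{-2}\ll n\ll\rho^{-4}$, it equals $p\rho^{-2}(n\rho^2)^{-1/e}$ bits if the leap $e$ of the structure is at least two, and $p$ bits otherwise. Thus, at the smallest feasible sample size, a structure of leap at least two requires essentially as much memory as the data themselves. The lower bound holds for all procedures and uses no computational conjecture. A blocked version of aggregated screening attains it in one pass.
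\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a response depends on $s$ of $p$ explanatory variables, at unknown positions $\theta_1,\dots,\theta_s$. The basic example is
\begin{equation}
\label{eq:regression}
y=f({\bm x})+\epsilon,\qquad f({\bm x})=\sum_{S\in{\cal H}}\beta_S\prod_{g\in S}x_{\theta_g},\qquad \epsilon\sim{\cal N}(0,1),
\end{equation}
where ${\cal H}$ is a family of nonempty sets that covers $[s]=\{1,\dots,s\}$. Sure screening~\cite{fanlv} asks for a short list that contains all the active variables. Under heredity, the search can start from the main effects~\cite{haozhang}. Without heredity, Zhang~\cite{zhang} proposed the aggregated correlation sure independence screening (AcorSIS), which scores a variable by its largest correlation with the response over all interaction partners. He argued that memory is a more serious constraint than time, and showed that the AcorSIS needs $O(np)$ memory. He left higher-order interactions for future work.

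This raises a basic question: {\it how much memory does screening need, and how does the amount depend on the interaction structure?} A procedure might compress the data, use a few more passes, or combine weak evidence from effects of different orders. We show that none of these gains much over a simple blocked search.

The main contribution is a pair of matching bounds for a general model on $s$ variables (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For~\eqref{eq:regression}, they are expressed by the {\it leap}
\begin{equation}
\label{eq:leap}
e=\max_{U\subsetneq[s]}\ \min_{S\in{\cal H},\,S\not\subseteq U}|S\setminus U|,
\end{equation}
the largest number of variables that must be discovered at the same time. Let the coefficients have size $\rho$, let the variables be independent normal or two-level, and let $\rho^{-2}\ll n\ll\rho^{-4}$. With polylogarithmically many passes, the memory needed is, up to logarithmic factors,
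\begin{equation}
\label{eq:answer}
p\quad\text{if }e=1,\qquad\qquad \frac{p}{\rho^2\,(n\rho^2)^{1/e}}\quad\text{if }e\ge2.
\end{equation}
At the smallest feasible sample size the second quantity is $np$, so the memory of the AcorSIS is essentially optimal there. Additional observations help only at the rate $n^{-1/e}$.

The second contribution is the method of proof. A small memory can carry a little information about every candidate interaction at once, and later passes can steer this information by using what earlier passes have seen. We show that the information does not accumulate along the data. To do so, we approximate the likelihood ratio of the memory states by a polynomial of high enough order, and control the error recursively over blocks of observations.

In the statistical literature, the cost of interaction screening has been reduced by squared-response screening~\cite{ip}, random projections~\cite{xyz}, and sketching~\cite{iht}. These works give algorithms rather than memory lower bounds. Lower bounds for sparse means, correlations, and main effects appear in~\cite{shamir,steinhardt,braverman}. The closest work is that of Dagan and Shamir~\cite{dagan}. For a correlation of order $d$ and size $\rho$, they proved that $q$ passes and $M$ bits require $qnM\gtrsim p^d/\rho^2$ up to logarithms. They need $\rho$ to be so small that $n$ exceeds $p$. They pointed out that their bound fails for larger $\rho$, and left the remaining regimes open. We settle the opposite regime, in which $p$ exceeds a fixed power of $n$, for every order and for memories that can hold one observation.

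A second line of work starts from parity learning~\cite{raz}. It treats sparse parities~\cite{krt}, noise~\cite{gklr,lpn}, and a constant number of passes~\cite{ltwy}. In particular, \cite{lpn} obtains the factor $\rho^{-2}$ in the memory for parities of sufficiently large order. These results specify the exponent of the sample size up to a constant, so they do not give the tradeoff~\eqref{eq:answer}. Recent general frameworks treat one-pass testing~\cite{tradeoffs} and multi-pass detection of planted structures~\cite{ghps}; the bounds in~\cite{ghps} are nearly tight at logarithmic memory. The leap was introduced for gradient descent in~\cite{abbe} and was shown to govern statistical query complexity in~\cite{joshi}. Here it governs the memory of arbitrary procedures.

Section~\ref{sec:method} describes the model and the method. Section~\ref{sec:theory} states the main theorems. Section~\ref{sec:application} applies them to regression. Section~\ref{sec:discussion} discusses their limits. All proofs are in the appendix.

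\section{Method}
\label{sec:method}

We define the problem in Section~\ref{sec:model}, give the procedure in Section~\ref{sec:blocked}, and compute its memory in Section~\ref{sec:memory}.

\subsection{Screening with Limited Memory}
\label{sec:model}

Let $\mu$ be a distribution on a finite set ${\cal X}$, and let $\nu$ be a distribution for the response. The rows $z_i=(y_i,x_{i1},\dots,x_{ip})$, $i=1,\dots,n$, are independent with density
\[
\ell(y,x_{\theta_1},\dots,x_{\theta_s})
\]
with respect to $\nu\otimes\mu^{p}$, where $\theta_1,\dots,\theta_s$ are distinct and $\int\ell(y,\cdot)\,d\mu^s=1$ for every $y$. We call $\ell$ the {\it link}. It may depend on $n$. Any regression model with independent $\mu$-distributed variables has this form, with $\nu$ the marginal distribution of $y$. Normal variables are treated in Section~\ref{sec:application}.

The ANOVA decomposition of the link is
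\begin{equation}
\label{eq:anova}
\ell(y,x_1,\dots,x_s)=1+\sum_{\emptyset\ne S\subseteq[s]}h_S(y,x_S),
\end{equation}
where $h_S$ has mean zero in each $x_g$, $g\in S$, when its other arguments are fixed. We call $\sigma_S=\sup|h_S|$ the {\it strength} of the effect $S$.

A {\it $q$-pass procedure with $M$ bits} reads $z_1,\dots,z_n$ in this order $q$ times. Between rows it keeps a state in $\{0,1\}^M$. The new state is an arbitrary measurable function of the old state, the current row, the row and pass numbers, and a random seed that is not charged to the memory. The output is a function of the final state and the seed. The procedure may know $\ell$. Since one row occupies at least $p$ bits, we always take $M\ge p$.

The procedure is {\it sure} if it outputs at most $p/(10s)$ variables and, for every $\theta$, the output contains all the active variables with probability at least $2/3$. This is much weaker than the usual requirement of a list of size $n/\log n$. Let $M_q^*$ be the least $M\ge p$ for which a sure procedure exists.

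\subsection{Blocked Aggregated Screening}
\label{sec:blocked}

For each effect $S$, take a test function $\psi_S(y,x_S)\in[-1,1]$ with mean zero in each of its $x$ arguments. Let $\gamma_S$ be a lower bound on $|\E\psi_S|$ at the true positions. The default is $\psi_S=h_S/\sigma_S$.

Let ${\cal A}$ be the set of variables found so far. A {\it search} is given by an effect $S$ and an assignment of distinct members of ${\cal A}$ to some of its arguments, leaving $k\ge1$ arguments free. It averages $\psi_S$ over $b=\lceil C\gamma_S^{-2}\log p\rceil$ rows for every $k$-tuple of distinct variables outside ${\cal A}$. As in the AcorSIS, the score of a variable is the largest absolute average over the tuples that contain it. The search reports the variables with score above $\gamma_S/2$.

\medskip
\noindent{\bf Algorithm 1.} Set ${\cal A}=\emptyset$, and split the rows into $s$ consecutive rounds of $n_1=\lfloor n/s\rfloor$ rows. In each round, run the following searches in parallel, omitting those with $b>n_1$ and those that exceed the memory budget.
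\begin{enumerate}
\item For a search with $k=1$, keep one running sum for each variable.
\item For a search with $k\ge2$, split the variables into $G=\lfloor(n_1/b)^{1/k}\rfloor$ nearly equal groups. Give each ordered $k$-tuple of groups its own block of $b$ rows. During that block, store only these groups and the values needed to evaluate $\psi_S$. At the end of the block, compute the averages one at a time and erase the block.
\item At the end of the round, add the reported variables to ${\cal A}$. Stop if $|{\cal A}|\ge s$.
\end{enumerate}

\subsection{Memory Requirement}
\label{sec:memory}

A search with $k=1$ stores $p$ numbers. A search with $k\ge2$ stores about $bp/G$ entries. Apart from logarithms, the cost per variable of a search at strength $\sigma$ is therefore
\[
c_n(k,\sigma)=\begin{cases}
\infty,&n\sigma^2<1,\\
1,&n\sigma^2\ge1,\ k=1,\\
\max\{1,\ \sigma^{-2}(n\sigma^2)^{-1/k}\},&n\sigma^2\ge1,\ k\ge2.
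\end{cases}
\]
Once the variables with roles in $U$ are known, the algorithm needs only the cheapest effect that leads out of $U$. We define the {\it memory index} of the link as
\begin{equation}
\label{eq:index}
W(n)=\max_{U\subsetneq[s]}\ \min_{S\not\subseteq U}\ c_n(|S\setminus U|,\sigma_S).
\end{equation}

\section{Theoretical Property}
\label{sec:theory}

We write $L=\log n$. The letter $C$ denotes sufficiently large constants that depend only on $s$, $|{\cal X}|$, and the constant $\kappa$ below.

{\it Condition 1.} $\kappa^{-1}\le\ell\le\kappa$.

{\it Condition 2.} $n\ge C$ and $p\ge n^{C}$.

{\it Condition 3.} $\|h_S\|_{L^2(\nu\otimes\mu^s)}\ge\sigma_S/\kappa$ for every $S$.

Condition 1 says that the response is noisy. Condition 2 is the high-dimensional regime. Condition 3 is used only for the upper bound. It holds, after enlarging $\kappa$, whenever $y$ takes finitely many values and the atoms of $\mu$ and $\nu$ are bounded below. No heredity is assumed.

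\begin{thm}
\label{thm:upper}
(Sufficient memory). Assume Conditions 1--3, and let $n'=n/(C\log p)$. If $W(n')<\infty$, then Algorithm 1 recovers the active variables exactly with probability at least $1-1/p$, using one pass and at most $Cp\,W(n')\log p$ bits.
\end{thm}

\begin{thm}
\label{thm:lower}
(Necessary memory). Assume Conditions 1 and 2. Consider any $q$-pass procedure with $M\ge p$ bits that outputs at most $p/(10s)$ variables. If
\[
qM<p\,W(nL^C)/L^C,
\]
then for some $\theta$ it misses an active variable with probability at least $1/2$.
\end{thm}

Together, the theorems give
\[
\frac{p\,W(nL^C)}{qL^C}\ \le\ M_q^*\ \le\ Cp\log p\cdot W\Big(\frac{n}{C\log p}\Big).
\]
The function $W$ can jump only at the sample sizes $\sigma_S^{-2}$, where a new effect becomes visible. Unless $n$ is within a polylogarithmic factor of one of these finitely many values, the two sides differ by at most $q(\log p)^{C}$. In particular, polylogarithmically many passes save at most a polylogarithmic factor over one pass.

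The usual reduction to communication cannot prove Theorem~\ref{thm:lower}. Take one effect of size $\rho$, and divide the rows among $K\approx n\rho^2$ machines. If each machine broadcasts about $p/(K\rho^2)$ bits, then $\rho^{-2}$ rows become public, which is enough up to logarithms. The reduction thus stops at the factor $K^{-1}$, whereas~\eqref{eq:answer} has $K^{-1/e}$. A proof must use the fact that earlier memory states are erased.

Our proof has two parts. Lemma~\ref{lem:summary} bounds what one summary of the data can say about each low-degree term of the likelihood ratio. The bound involves the least well remembered variable of each effect, which produces the exponent $|S|$. Proposition~\ref{prop:planted} then halves the rows recursively and shows that the errors from the omitted terms add up over the blocks, for any number of passes.

\section{Application}
\label{sec:application}

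We return to $f$ in~\eqref{eq:regression}, with $\rho\le|\beta_S|\le\kappa\rho$ for $S\in{\cal H}$ and $\rho\le1$. The variables are independent, and either standard normal or uniform on $\{-1,1\}$. The response follows the linear model~\eqref{eq:regression}, or the logistic model with $y\in\{-1,1\}$ and ${\rm Pr}(y=1\mid{\bm x})=1/\{1+\exp(-f({\bm x}))\}$.

\begin{cor}
\label{cor:regression}
Assume Condition 2.

(a) If $\rho^{-2}(\log p)^C\le n\le\rho^{-4}L^{-C}$, then $M_q^*$ is given by~\eqref{eq:answer} up to a factor $q(\log p)^C$.

(b) In the linear model with normal variables, if $n\ge\rho^{-4}(\log p)^C$, then $M_1^*\le Cp\log p$ for every ${\cal H}$.

The upper bounds need only the values of $s$, $\rho$, and $e$.
\end{cor}

Part (b) uses the squared-response statistic of~\cite{ip}. Together with part (a), it shows that the memory drops abruptly near $n=\rho^{-4}$, from $p\rho^{-2+2/e}$ to $p$, whenever $e\ge2$.

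For the pairwise model of~\cite{zhang}, $e=1$ exactly when every connected component of the interaction graph contains a main effect. Otherwise $e=2$, and the memory in part (a) is $p/(\rho^3\sqrt n)$. Of the three structures simulated in~\cite{zhang}, those labelled strong and weak hierarchy have $e=1$, and the one without hierarchy has $e=2$.

For two-level data, the theorems apply directly without the upper limit $\rho^{-4}$ on $n$. Let $\rho\le1/4$ and $d\ge2$. The link $1+\rho yx_1\cdots x_d$ is noisy sparse parity, and the link $1+\rho x_1\cdots x_d$ is the problem of~\cite{dagan}. Both have
\[
W(n)=\max\{1,\ \rho^{-2}(n\rho^2)^{-1/d}\},\qquad n\ge\rho^{-2}.
\]

The index also describes effects of unequal strengths. For $\ell=1+y(\beta x_1+\rho x_1x_2)$ with $0<\beta<\rho$, the weak main effect leaves $W$ unchanged until $n=\beta^{-2}$, and from then on $W=1$. For $\ell=1+y(\beta x_1x_2+\rho x_1x_2x_3)$ and $n\ge\beta^{-2}$,
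\[
W(n)=\max\big\{1,\ \min(\rho^{-8/3}n^{-1/3},\ \beta^{-3}n^{-1/2})\big\}.
\]
Which effect should be sought first can therefore depend on the sample size.

\section{Discussion}
\label{sec:discussion}

The memory needed for screening is determined by one bottleneck in the interaction structure. If the variables can be reached one at a time, the memory for about one row is enough. If several must be found together, then neither compression nor a small number of extra passes improves substantially on storing raw blocks of data.

The result has several limits. The number of active variables is fixed, and the exponent in Condition 2 is not optimized. Theorem~\ref{thm:lower} holds for arbitrarily large $p$, but when $\log p$ is a power of $n$, the gap between the two theorems is also a power of $n$. We do not determine the exact dependence on a polynomially large $q$. Correlated designs, and passes that read the rows in different orders, are not covered.

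\appendix

\section{Two Inequalities}

\begin{lem}
\label{lem:chaos}
Let $I_1,\dots,I_k$ be disjoint finite sets and let the $t_i$ be independent. Let
\[
Q=\sum_{{\bm i}\in I_1\times\cdots\times I_k}Q_{\bm i}(t_{i_1},\dots,t_{i_k}),
\]
where $Q_{\bm i}$ has mean zero in each argument and $|Q_{\bm i}|\le b_{\bm i}$. Then $\|Q\|_R\le(2\sqrt R)^k(\sum b_{\bm i}^2)^{1/2}$ for $R\ge2$.
\end{lem}

\noindent{\bf Proof.} If the $V_i$ are conditionally independent and centered, then symmetrization, Khintchine's inequality, and Minkowski's inequality give $\|\sum V_i\|_R\le2\sqrt R(\sum\|V_i\|_R^2)^{1/2}$. Apply this to the sum over $i_k$, conditionally on the other blocks, and use induction on $k$. \qed

\medskip
The next lemma is a martingale truncation in the manner of Gundy~\cite{gundy}. Given finite $\sigma$-fields ${\cal F}_1^-\subseteq{\cal F}_1\subseteq{\cal F}_2^-\subseteq\cdots\subseteq{\cal F}_q$, let ${\cal M}$ be the linear space of sums $\sum_r\Delta_r$ in which $\Delta_r$ is ${\cal F}_r$-measurable and $\E(\Delta_r\mid{\cal F}_r^-)=0$.

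\begin{lem}
\label{lem:clip}
For $\xi\in{\cal M}$ and $\delta>0$, there is $\bar\xi\in{\cal M}$ with $|\bar\xi|\le\delta$ and $\E(\xi-\bar\xi)^2\le C\,\E(|\xi|-\delta/16)_+^2$, where $C$ is absolute.
\end{lem}

\noindent{\bf Proof.} Let $u=\delta/4$, let $\xi_r$ be the partial sums, and put $\xi^*=\max_r|\xi_r|$ and $J=\E(\xi^{*2};\xi^*>u/2)$. Doob's inequality for the submartingale $(|\xi_r|-u/4)_+$ gives $J\le16\E(|\xi|-u/4)_+^2$.

Let $\xi'\in{\cal M}$ have the increments $\Delta_r1\{|\Delta_r|\le u\}$, recentered given ${\cal F}_r^-$. They are bounded by $2u$. Let $\tau$ be the first $r$ with $|\xi_r|>u/2$. No increment before $\tau$ exceeds $u$ in absolute value, so
\[
\E(\xi-\xi')^2\le\E\sum_r\Delta_r^21\{|\Delta_r|>u\}\le\E\{\Delta_\tau^2+(\xi_q-\xi_\tau)^2;\ \tau\le q\}\le8J.
\]
Hence $D=\max_r|\xi_r-\xi_r'|$ satisfies $\E D^2\le32J$.

Obtain $\bar\xi$ by stopping $\xi'$ when its absolute value first exceeds $2u$. Then $\bar\xi\in{\cal M}$ and $|\bar\xi|\le\delta$. If stopping occurs, then $\max(\xi^*,D)>u$ and $|\xi'-\bar\xi|\le4\max(\xi^*,D)$. Thus $\E(\xi'-\bar\xi)^2\le16(J+\E D^2)\le CJ$. \qed

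\section{A Lower Bound for Hidden Interactions}

In this section a row is $z=(\omega,(x_{gj})_{g\in[d],j\in[m]})$, where $d\ge2$. Under $P_0$, the $x_{gj}$ are independent with distribution $\mu$ and independent of $\omega$. For $\theta\in[m]^d$, the rows under $P_\theta$ are independent with density
\begin{equation}
\label{eq:planted}
\ell_\theta(z)=1+\sum_{S\in{\cal S}}h_S\big(\omega,(x_{g\theta_g})_{g\in S}\big)\ \ge\ 1/\kappa_1
\end{equation}
with respect to $P_0$. Every $S\in{\cal S}$ is a subset of $[d]$ with $|S|\ge2$. Each $h_S$ has mean zero in each $x$ argument, and $|h_S|\le\sigma_S\le\kappa_1$. We write $h_S(z)$ and leave $\theta$ implicit.

Expectations are under $P_0$, with $\theta$ uniform and independent of the data unless it is fixed. Constants depend only on $d$, $|{\cal X}|$, and $\kappa_1$. We assume $n\ge C$ and $m\ge n^C$, and put
\[
\lambda=1+\frac{qM}{m},\qquad\Gamma=\sum_{S\in{\cal S}}\sigma_S^2(\sigma_S^2\lambda)^{|S|}.
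\]

\begin{prop}
\label{prop:planted}
For a deterministic $q$-pass procedure with $M$ bits, the total variation distance between the distributions of the final state under $P_\theta$ and $P_0$, averaged over $\theta$, is at most $1/20+L^C(n\Gamma)^{1/2}$.
\end{prop}

For a set $I$ of rows, define $Z_I^\alpha$ for multi-indices $\alpha=(\alpha_S)_{S\in{\cal S}}$ by
\[
\prod_{i\in I}\Big\{1+\sum_{S\in{\cal S}}t_Sh_S(z_i)\Big\}=\sum_\alpha t^\alpha Z_I^\alpha.
\]
The {\it weight} of $\alpha$ is $w(\alpha)=\sum_S\alpha_S/(|S|+1)$. We call $\alpha$ {\it low} if $0<w(\alpha)<1$. A low $\alpha$ has at most $d$ factors and $w(\alpha)\ge1/(d+1)$, so the number of low multi-indices is bounded.

\begin{lem}
\label{lem:summary}
If $T$ is a function of the data with at most $2^{2qM}$ values and $\alpha$ is low, then
\[
\E\big|\E(Z_I^\alpha\mid T,\theta)\big|^{2/w(\alpha)}\le L^C|I|\,\Gamma+Cn^{-3}.
\]
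\end{lem}

\noindent{\bf Proof.} A column means a column restricted to $I$. We write $X_g$ for the column $(g,\theta_g)$. Put $r=2/w(\alpha)$ and $\eta=n^{-2d(d+1)-3}$.

{\it Step 1: separating the rows.} List the factors of $\alpha$ as $S_1,\dots,S_k$. Color the rows of $I$ independently and uniformly with $k$ colors. Let $I_l$ be the rows of color $l$, and put
\[
Y_l=\sum_{i\in I_l}h_{S_l}(z_i),\qquad Y=\prod_{l=1}^kY_l.
\]
Then $Z_I^\alpha$ is $k^k/\alpha!$ times the average of $Y$ over colorings. By convexity, it suffices to bound $\E|\E(Y\mid T,\theta)|^r$ for a fixed coloring. Since $|Y|^r\le Cn^{2d(d+1)}$, events of probability $O(\eta)$ contribute $O(n^{-3})$.

{\it Step 2: making the columns independent.} We use the pinning argument of~\cite{montanari,rt}. Let ${\cal P}_t$ consist of $(\omega_i)_{i\in I}$, of $t$ independent uniform elements of $[m]^d$, and of the columns they index. These columns are called pinned. Let $H_{g,t}$ be the conditional entropy of $X_g$ given $(T,{\cal P}_t,\theta_g)$. It lies between $0$ and $n\log|{\cal X}|$.

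Given $(T,{\cal P}_t,\theta)$, consider the Kullback--Leibler divergence of the joint distribution of $X_1,\dots,X_d$ from the product of its marginals. Its expectation is
\[
\sum_g{\rm I}(X_g;X_1,\dots,X_{g-1}\mid T,{\cal P}_t,\theta)\le\sum_g(H_{g,t}-H_{g,t+1}),
\]
because $\theta_1,\dots,\theta_{g-1}$ and their columns can be regarded as part of one more pinned tuple. The right side telescopes in $t$. Hence some $t<\sqrt m$ makes it at most $dn\log|{\cal X}|/\sqrt m\le\eta^2$. Fix this $t$ and write ${\cal P}={\cal P}_t$.

Let $\tilde P$ be the distribution under which $(T,{\cal P},\theta)$ is unchanged and the $X_g$ are then drawn independently from their conditional marginals. By Pinsker's inequality, its distance in total variation from the true distribution of $(T,{\cal P},\theta,X_1,\dots,X_d)$ is at most $\eta$. With Jensen's inequality, this gives
\begin{equation}
\label{eq:product}
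\E|\E(Y\mid T,\theta)|^r\le\tilde\E|\tilde\E(Y\mid T,{\cal P},\theta)|^r+Cn^{-3}.
\end{equation}

{\it Step 3: measuring what is remembered about a column.} Let $f_{gj}$ be the density of column $(g,j)$ given $(T,{\cal P})$, with respect to $\mu^I$. The {\it level} $N_g$ is the least integer $N\ge0$ with $f_{g\theta_g}(X_g)\le\exp(N)$. Given $(T,{\cal P},\theta_g)$, its mean is at most $2+\int f_{g\theta_g}\log f_{g\theta_g}\,d\mu^I$.

Let $\pi$ be the conditional probability, given ${\cal P}$, of the observed value of $T$. Given ${\cal P}$, the unpinned columns are independent with distribution $\mu^I$. Given $T$ as well, their joint density is at most $1/\pi$. Divergence from a product measure is superadditive, so
\[
\sum_{(g,j)\text{ unpinned}}\int f_{gj}\log f_{gj}\,d\mu^I\le\log(1/\pi).
\]
Let ${\cal E}$ be the event that $\pi\ge\eta2^{-2qM}$ and no column of $\theta$ is pinned. Its complement has probability at most $\eta+d/\sqrt m\le2\eta$. Under $\tilde P$, the pairs $(\theta_g,N_g)$ are independent given $(T,{\cal P})$. Therefore
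\begin{equation}
\label{eq:levels}
\tilde\E\Big\{1_{\cal E}\prod_{g\in S}(L+N_g)\Big\}\le(CL\lambda)^{|S|}.
\end{equation}

{\it Step 4: integrating one column.} Fix $g$ and a nonempty set $K$ of colors with $g\in S_l$ for all $l\in K$. Let $F=\bigcup_{l\in K}I_l$. Let $u$ be the density, with respect to $\mu^F$, of the entries of $X_g$ in $F$, given $T$, ${\cal P}$, $\theta_g$, $N_g$, and the other entries of $X_g$.

On $\{N_g=N\}$, we have $u\le\exp(N)/v$, where $v=\int f_{g\theta_g}1\{N_g=N\}\,d\mu^F$. The event that $N_g=N$ and $v<\eta\exp(-N)$ has probability at most $\eta\exp(-N)$. Summing over $N$, we find that outside an event of probability $2\eta$,
\begin{equation}
\label{eq:flat}
\|u\|_\infty\le\exp(2N_g)/\eta.
\end{equation}

Let $t_i$ denote the entries in row $i$ of the other $d-1$ columns of $\theta$. Integrating only the entries of $X_g$ in $F$, define
\[
\varphi_{g,K}=\int\prod_{l\in K}Y_l\cdot u\,d\mu^F=\sum_{{\bm i}\in\prod_{l\in K}I_l}\varphi_{\bm i}\big((t_{i_l})_{l\in K}\big).
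\]
Put $b_{\bm i}=\max|\varphi_{\bm i}|$, $b=(\sum b_{\bm i}^2)^{1/2}$, and $\sigma_K=\prod_{l\in K}\sigma_{S_l}$. We claim that~\eqref{eq:flat} implies
\begin{equation}
\label{eq:levelk}
b\le C\sigma_K\min(L+N_g,|I|)^{|K|/2}.
\end{equation}
The bound with $|I|$ follows from $b_{\bm i}\le\sigma_K$. For the other bound we follow the proof of the level-$k$ inequality~\cite{odonnell}. For each ${\bm i}$, fix maximizing values of the $t_{i_l}$ and a sign. This gives $b_{\bm i}=\int\Psi_{\bm i}u\,d\mu^F$, where $\Psi_{\bm i}$ depends on the entries of $X_g$ in the rows ${\bm i}$, has mean zero in each of them, and is bounded by $\sigma_K$. H\"older's inequality and Lemma~\ref{lem:chaos} give
\[
b^2=\int\Big(\sum b_{\bm i}\Psi_{\bm i}\Big)u\,d\mu^F\le\|u\|_\infty^{1/R}(2\sqrt R)^{|K|}\sigma_K\,b.
\]
Taking $R=2+\log\|u\|_\infty$ proves~\eqref{eq:levelk}.

{\it Step 5: the other columns are typical.} Each $S_l$ contains an index other than $g$, so $\varphi_{\bm i}$ has mean zero in each argument. If the other $d-1$ columns were fresh draws from $\mu^I$, Lemma~\ref{lem:chaos} with $R=\log(1/\eta)$ and Markov's inequality would give
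\begin{equation}
\label{eq:typical}
|\varphi_{g,K}|\le CL^{|K|/2}\,b
\end{equation}
with probability at least $1-\eta$. We transfer this to the actual columns.

As a function of the other columns, $\varphi_{g,K}$ is determined by $(T,{\cal P},\theta_g,X_g)$, and so is $b$. This function lies in the fixed linear space spanned by functions of at most $d$ rows, whose dimension is at most $D=(n|{\cal X}|^d)^d$. The sets $\{\varphi>c\}$, with $\varphi$ in this space and $c$ real, have VC dimension at most $D+1$.

By cyclic shifts, the possible values of $(\theta_{g'})_{g'\ne g}$ split into families of $m$ disjoint tuples. Each family indexes an independent sample of size $m$. By the VC inequality~\cite[Theorem 8.3.23]{vershynin}, the expected supremum, over these sets, of the absolute difference between empirical frequency and probability is at most $C\sqrt{D/m}\le\eta$. By convexity, the same holds for the frequency over all tuples.

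Under $P_0$, the indices $(\theta_{g'})_{g'\ne g}$ are independent of the data, ${\cal P}$, and $\theta_g$. Thus~\eqref{eq:typical} fails with probability at most $3\eta$ under $P_0$, and at most $4\eta$ under $\tilde P$. There are boundedly many pairs $(g,K)$. So~\eqref{eq:levelk} and~\eqref{eq:typical} hold for all of them outside an event of $\tilde P$-probability $O(\eta)$.

{\it Step 6: choosing the least well remembered columns.} Assign each color $l$ to the index $g\in S_l$ with the smallest $N_g$, breaking ties by index. Let $K_g$ be the set of colors assigned to $g$. Call an entry of $X_g$ {\it free} if its row has a color in $K_g$.

Condition under $\tilde P$ on $T$, ${\cal P}$, $\theta$, all the levels, and all the entries that are not free. The free parts of different columns are then independent, and $Y_l$ involves free entries of its assigned column only. Hence the conditional mean of $Y$ is $\prod_{g:K_g\ne\emptyset}\varphi_{g,K_g}$. Define
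\[
A_S^2=CL\sigma_S^2\min\Big\{L+\min_{g\in S}N_g,\ |I|\Big\}.
\]
Outside the exceptional event, Steps 4 and 5 bound the absolute value of this conditional mean by
\[
\prod_{l=1}^kA_{S_l}\le\Big(\max_{S\in{\cal S}}A_S^{|S|+1}\Big)^{w(\alpha)}.
\]
By Jensen's inequality, the right side of~\eqref{eq:product} is at most $\sum_S\tilde\E(1_{\cal E}A_S^{2|S|+2})+Cn^{-3}$. Finally,
\[
A_S^{2|S|+2}\le(CL\sigma_S^2)^{|S|+1}\,|I|\prod_{g\in S}(L+N_g),
\]
and~\eqref{eq:levels} completes the proof. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:planted}.} Halve $\{1,\dots,n\}$ recursively into intervals, down to single rows. The resulting tree has depth at most $\lceil\log_2n\rceil$ and fewer than $2n$ nodes. For a node $I$, let $T_I$ list the states on entering and on leaving $I$ in each pass. It has at most $2^{2qM}$ values. We fix $\theta$ until the last step.

{\it Step 1: consequences of the rectangle property~\cite{kn}.} Prescribe the states at the ends of an interval up to any moment of the computation. This event is the intersection of a condition on the rows inside and a condition on the rows outside. The inside condition says that, in each completed traversal, the prescribed entering state leads to the prescribed leaving state. For two adjacent intervals, the event splits in the same way into three conditions. Since the rows are independent, we obtain three facts. In them, $I_1$ and $I_2$ are the children of $I$, and ${\cal M}_I$ is the space of Lemma~\ref{lem:clip} for the following $\sigma$-fields: ${\cal F}_r^-$ is generated by the states in $T_I$ up to the entry in pass $r$, and ${\cal F}_r$ by those up to the exit in pass $r$.

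(i) If $\phi_1$ and $\phi_2$ depend on the rows in $I_1$ and $I_2$ respectively, then
\[
\E(\phi_1\phi_2\mid T_I)=\E\{\E(\phi_1\mid T_{I_1})\,\E(\phi_2\mid T_{I_2})\mid T_I\}.
\]
Indeed, the pair $(T_{I_1},T_{I_2})$ determines $T_I$. Given this pair, the two sets of rows are independent, and each is subject only to its own inside condition.

(ii) If $\phi$ depends on the rows in $I$ and has mean zero, then $\E(\phi\mid T_I)\in{\cal M}_I$. Indeed, a new entering state places no new condition on the rows in $I$.

(iii) The spaces ${\cal M}_{I_1}$ and ${\cal M}_{I_2}$ are orthogonal. To see this, reveal the states at the three endpoints in chronological order. The earlier states at the third endpoint do not change the conditional distribution of a child's next leaving state. So the increments in ${\cal M}_{I_1}$ and ${\cal M}_{I_2}$ are martingale differences at different steps of one filtration.

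{\it Step 2: a bounded approximation of the likelihood ratio.} Define
\[
\Lambda_I=\E\Big\{\prod_{i\in I}\ell_\theta(z_i)\Bigm|T_I\Big\},\qquad\xi_I^\alpha=\E(Z_I^\alpha\mid T_I),
\]
\[
\xi_I=\sum_{\alpha\text{ low}}\xi_I^\alpha,\qquad a_I=\max_{\alpha\text{ low}}|\xi_I^\alpha|^{1/w(\alpha)}.
\]
By (ii), $\Lambda_I-1$ and $\xi_I$ lie in ${\cal M}_I$. Let $\delta=1/(20L)$. If $|\xi_I|>\delta/16$, then the largest $|\xi_I^\alpha|$ with $\alpha$ low is at least $\delta/C$. Since $2<2/w(\alpha)\le2d+2$, this implies $\xi_I^2\le C\delta^{-2d}a_I^2$. Lemma~\ref{lem:clip} therefore gives $G_I=1+\bar\xi_I$, with $\bar\xi_I\in{\cal M}_I$, such that
\begin{equation}
\label{eq:G}
|G_I-1|\le\delta,\qquad\E(\xi_I-\bar\xi_I)^2\le C\delta^{-2d}\,\E a_I^2.
\end{equation}

We use the subscripts $1$ and $2$ for the children of $I$, and put $G'=\E(G_1G_2\mid T_I)$. We claim that
\begin{equation}
\label{eq:mult}
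\E(G_I-G')^2\le C\delta^{-2d}\,\E(a_I^2+a_1^2+a_2^2).
\end{equation}
Let $Q$ be the sum of $\xi_1^{\alpha_1}\xi_2^{\alpha_2}$ over all pairs with $w(\alpha_1)+w(\alpha_2)<1$, where zero multi-indices are allowed. We have $Z_I^\alpha=\sum_{\alpha_1+\alpha_2=\alpha}Z_{I_1}^{\alpha_1}Z_{I_2}^{\alpha_2}$, so (i) gives $\E(Q\mid T_I)=1+\xi_I$.

Let $a=\max(a_1,a_2)$. If $a\le1$, then every term of $(1+\xi_1)(1+\xi_2)-Q$ has total weight at least one and is bounded by $a$. If $a>1$, then every term of $Q$ is bounded by $a$, and $G_1G_2\le2a$. In both cases,
\[
|Q-G_1G_2|\le C(a+|\xi_1-\bar\xi_1|+|\xi_2-\bar\xi_2|).
\]
Since $G_I-G'=\bar\xi_I-\xi_I+\E(Q-G_1G_2\mid T_I)$, the claim follows from~\eqref{eq:G}.

{\it Step 3: the errors add.} For $x,y>0$, let $\kl(x,y)=x\log(x/y)-x+y$. This function is nonnegative and jointly convex. Put $\Phi_I=\E\,\kl(G_I,\Lambda_I)$. Direct expansion gives
\[
\kl(G_1G_2,\Lambda_1\Lambda_2)=G_2\,\kl(G_1,\Lambda_1)+G_1\,\kl(G_2,\Lambda_2)+(G_1-\Lambda_1)(G_2-\Lambda_2).
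\]
The last term has mean zero by (iii). Also $\Lambda_I=\E(\Lambda_1\Lambda_2\mid T_I)$ by (i). Jensen's inequality yields
\begin{equation}
\label{eq:add}
\E\,\kl(G',\Lambda_I)\le(1+\delta)(\Phi_1+\Phi_2).
\end{equation}

Next, if $x,x'\in[1/2,2]$, $|x-x'|\le4\delta$, and $y>0$, then
\begin{equation}
\label{eq:triangle}
\kl(x,y)\le(1+C\delta)\,\kl(x',y)+C(x-x')^2/\delta.
\end{equation}
To check this, put $v=\log(y/x')$. Then
\[
\kl(x,y)=\kl(x',y)+\kl(x,x')-(x-x')v.
\]
Moreover, $\kl(x,x')\le2(x-x')^2$ and $\kl(x',y)\ge\min(v^2,|v|)/6$. The term $|(x-x')v|$ is at most $\delta v^2+(x-x')^2/\delta$ if $|v|\le1$, and at most $4\delta|v|$ otherwise. This proves~\eqref{eq:triangle}.

We apply~\eqref{eq:triangle} with $x=G_I$ and $x'=G'$. By~\eqref{eq:mult} and~\eqref{eq:add},
\[
\Phi_I\le(1+C\delta)(\Phi_1+\Phi_2)+L^C\,\E(a_I^2+a_1^2+a_2^2).
\]
At a single row, $\Lambda_I=1+\xi_I\ge1/\kappa_1$, so $\Phi_I\le\kappa_1\E(\xi_I-\bar\xi_I)^2\le L^C\E a_I^2$. The factors $1+C\delta$ have a bounded product along each branch of the tree. Therefore
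\[
\Phi_{\rm root}\le L^C\sum_I\E a_I^2.
\]

{\it Step 4: conclusion.} Average over $\theta$, and apply Lemma~\ref{lem:summary} at each node. Since $\sum_I|I|\le CnL$, the average of $\Phi_{\rm root}$ is at most $L^C(n\Gamma+n^{-2})$.

At the root, $T_I$ includes the final state, and $\Lambda_I$ is the density of $T_I$ under $P_\theta$ with respect to $P_0$. The function $G_I$ is also a density, and it is within $\delta$ of one. By Pinsker's inequality, the total variation distance is at most $\delta/2+(\Phi_{\rm root}/2)^{1/2}$. Averaging over $\theta$ gives the result. \qed

\section{Proofs of the Main Results}

\noindent{\bf Proof of Theorem~\ref{thm:upper}.} By orthogonality in~\eqref{eq:anova}, the mean of $\psi_S=h_S/\sigma_S$ at the true positions is $\|h_S\|_2^2/\sigma_S$. So we may take $\gamma_S=\sigma_S/\kappa^2$. The mean is zero if any scanned variable is inactive.

Run exactly the searches with $c_{n'}(k,\sigma_S)\le W(n')$. They satisfy $b\le n_1$. Round the values of $\psi_S$ to within $\gamma_S/8$, which takes $O(L)$ bits. Each round uses fresh rows and computes at most $Cp^s$ averages. By Hoeffding's inequality, with probability at least $1-1/p$, all the averages in all the rounds are within $3\gamma_S/8$ of the unrounded means.

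On this event, only active variables are reported. Suppose that ${\cal A}=\{\theta_g:g\in U\}$ with $U\ne[s]$. By~\eqref{eq:index}, some $S\not\subseteq U$ has $c_{n'}(|S\setminus U|,\sigma_S)\le W(n')$. The search for $S$ that assigns $S\cap U$ correctly is run, and it reports a new variable. Hence $s$ rounds find all the active variables.

The number of searches is bounded. A search with $k=1$ uses $O(pL)$ bits. A search with $k\ge2$ has $(n'\sigma_S^2)^{1/k}/2\le G\le p$, so its stored entries use
\[
O(bp/G)=O\{p\log p\cdot c_{n'}(k,\sigma_S)\}
\]
bits. For each row of a block, it also stores the rounded table of $\psi_S$ as a function of the free arguments. These tables use $O(nL)$ bits in total. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower}.} Write $W=W(nL^C)$. Since $M\ge p$, the hypothesis gives $W>L^C>1$. Let $U$ attain the maximum in~\eqref{eq:index}, and put $d=s-|U|$. Fix the positions $\theta_g$ for $g\in U$. Split the other variables into $d$ groups of size $m=\lfloor(p-|U|)/d\rfloor\ge p/s-1$, with a remainder. Choose each remaining $\theta_g$ uniformly in its own group. Let $\omega$ consist of $y$, the variables with roles in $U$, and the remainder.

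Let $\ell_U$ be the integral of $\ell$ over the arguments outside $U$. It lies in $[\kappa^{-1},\kappa]$. Let $P_0$ give $\omega$ its true distribution and make the grouped variables independent of $\omega$. The density of a row with respect to $P_0$ is
\[
\frac{\ell}{\ell_U}=1+\sum_{\emptyset\ne R\subseteq[s]\setminus U}h_R',\qquad h_R'=\frac1{\ell_U}\sum_{S:\,S\setminus U=R}h_S.
\]
Each $h_R'$ has mean zero in each argument indexed by $R$. Also $|h_R'|\le2^s\kappa\sigma_R'$, where $\sigma_R'=\max\{\sigma_S:S\setminus U=R\}$.

Call $R$ {\it weak} if $nL^C\sigma_R'^2<1$, and delete the weak terms. The result is a density bounded below by $1/(2\kappa^2)$. The chi-square divergence between the original and the new density is $O(n^{-1}L^{-C})$. So the distribution of the $n$ rows changes by at most $1/20$ in total variation.

For every remaining $R$, the choice of $U$ gives $c_{nL^C}(|R|,\sigma_R')\ge W>1$. Hence $|R|\ge2$ and
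\[
n\sigma_R'^2(\sigma_R'^2W)^{|R|}\le L^{-C}.
\]
If no $R$ remains, the new model equals $P_0$. Otherwise it has the form~\eqref{eq:planted}, with $\lambda=1+qM/m\le W$ and $n\Gamma=O(L^{-C})$. Take $C$ large compared with the constant in Proposition~\ref{prop:planted}. Then, for each value of the seed, the final state is on average within $1/10$ of its distribution under $P_0$.

Under $P_0$, the output is independent of $\theta$. It contains a given hidden $\theta_g$ with probability at most $p/(10sm)\le1/9$. The average probability of retaining all the active variables is therefore at most $1/9+1/10+1/20<1/2$. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:regression}.} Let $B=4\sqrt L$ and $x^\flat=x1\{|x|\le B\}$. Put $c=1$ and $\nu={\cal N}(0,1)$ in the linear model. Put $c=1/2$ and let $\nu$ be uniform on $\{-1,1\}$ in the logistic model. In part (a), $\rho B^{s+1}$ is small.

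{\it Lower bound in (a).} Consider normal variables first. Define a model with two-level variables $\tilde x_j$ by the link
\[
\tilde\ell=1+cy^\flat\sum_{S\in{\cal H}}\beta_SB^{|S|}\prod_{g\in S}\tilde x_{\theta_g}\ \in[1/2,2].
\]
Its strengths are at most $\kappa\rho B^{s+1}$ on ${\cal H}$ and are zero elsewhere. The function $c_n(k,\sigma)$ is nondecreasing in $k$ and nonincreasing in $\sigma$. By~\eqref{eq:leap}, the memory index of this link satisfies $W(nL^C)\ge c_{nL^C}(e,\kappa\rho B^{s+1})$. Theorem~\ref{thm:lower} thus gives the required bound for this model, even for success probabilities just above $1/2$.

Replace each $\tilde x_j$ by a draw from the density $1+\tilde x_jx^\flat/B$ with respect to ${\cal N}(0,1)$. The seed makes these draws the same in every pass. The new row has density
\[
1+cy^\flat\sum_{S\in{\cal H}}\beta_S\prod_{g\in S}x_{\theta_g}^\flat
\]
with respect to $\nu\otimes{\cal N}(0,1)^p$.

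The true density is $\exp(yf-f^2/2)$ in the linear model and $1+y\tanh(f/2)$ in the logistic model. When $y$ and the active variables are bounded by $B$, both the new and the true density equal $1+cyf+O(\rho^2B^{2s+2})$. The complementary event has probability $O(n^{-4})$ under both. So the squared Hellinger distance for $n$ rows is $O(n\rho^4B^{4s+4}+n^{-3})$, and the total variation distance is below $1/10$. A sure procedure for the regression model would then succeed for $\tilde\ell$ with probability above $1/2$, using the same memory and passes. For two-level variables, omit the factors $B^{|S|}$ and the replacement step.

{\it Upper bound in (a).} For every nonempty $S\subseteq[s]$, use
\[
\psi_S=B^{-|S|-1}y^\flat\prod_{g\in S}x_g^\flat,
\]
and run all searches with $k\le e$. The mean is zero if a scanned variable is inactive. For $S\in{\cal H}$, the mean of $y\prod_{g\in S}x_{\theta_g}$ is $c\beta_S+O(\rho^3)$, and truncation changes it by $O(n^{-2})$. So we may take $\gamma_S=\rho/(4B^{s+1})$. Store the truncated entries with $O(L)$ bits each. The proof of Theorem~\ref{thm:upper} then gives~\eqref{eq:answer} up to a power of $\log p$.

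{\it Part (b).} Write $f=f_0+x_jf_1$, where $f_0$ and $f_1$ do not involve $x_j$. Then $\E\{y^2(x_j^2-1)\}=2\E f_1^2$. This is zero for inactive $j$ and at least $2\rho^2$ for active $j$. By the normal tail bound and the Cauchy--Schwarz inequality, truncating the statistic at a suitable power of $L$ changes its mean by at most $n^{-2}$. By Hoeffding's inequality, $p$ running sums of $O(L)$ bits each identify the active variables with probability at least $1-1/p$. \qed

\end{document}
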